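# Road Pricing on Grids of Any Width: Logarithmic Approximation and Nearly Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In road pricing, a seller puts a price on every edge of a graph $G=(V,E)$. Each driver in a multiset $B$ has two endpoints and a budget, and buys a cheapest path between her endpoints if she can afford it. The seller wants to maximize revenue. Constantinescu, Turko and Wattenhofer gave an $O(\log|E|)$-approximation for complete grids of constant width and asked what happens when the width is unbounded. We give a polynomial-time $O(\log|E|)$-approximation for all complete grids, with an absolute constant. Our main result is that this is nearly optimal. Assume that NP has no deterministic subexponential-time algorithms. Then for no $\varepsilon>0$ does a polynomial-time algorithm achieve ratio $(\log|E|)^{1-\varepsilon}$ on complete grids whose width is part of the input, even if $|B|\le|E|$. The proof combines a quasi-random PCP built from alternating forms with a planarity argument.

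## 1 Introduction

The operator of a toll network faces a trade-off. Higher tolls earn more per trip, but they push drivers onto cheaper routes or off the network. The following problem is a basic model of this trade-off.

> The input is an undirected graph $G=(V,E)$ and a multiset $B$ of drivers $(u,v,b)$, listed one by one. We choose prices $p:E\to\mathbb R_{\ge0}$. A driver pays the cost of a cheapest $u$–$v$ path if this cost is at most $b$, and pays nothing otherwise. We want to maximize the total payment.

The published guarantees depend on the shape of the network:

1. On paths, the problem is NP-hard [BK06] and has an approximation scheme [GR16].
2. On trees, it is APX-hard [GHK+05] and has an $O(\log|E|/\log\log|E|)$-approximation [GS10].
3. On cactus graphs, the same ratio is achievable [TB23].
4. On complete $m\times\omega$ grids, Constantinescu, Turko and Wattenhofer [CTW25] obtain ratio $O(\omega^2\log m)$. Their running time is polynomial for fixed $\omega$.

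On any graph, putting one well-chosen price on all edges gives ratio $O(\log|E|+\log|B|)$ [BBM08]. This leaves two questions for a given class of networks. Can the dependence on the number of drivers be removed? And can an algorithm that exploits the geometry do much better than a single price? Grids of unbounded width are proposed in [CTW25] as the first step towards realistic networks. We know of no published hardness of approximation for them.

**Our Contribution.** We answer both questions for complete grids of unbounded width. The dependence on $|B|$ can be removed by a short algorithm. On the other hand, under a standard complexity assumption, the exponent of the logarithm cannot be lowered, even with fewer drivers than edges. On such instances the single price is therefore nearly the best that an efficient algorithm can guarantee.

### 1.1 More Related Work

**Item Pricing.** Demaine et al. [DFHS08] proved polylogarithmic hardness for pricing with single-minded buyers, who may ask for arbitrary bundles. On a complete grid the bundles cannot be prescribed, because the seller can open free detours. Our algorithm uses the random splitting that Balcan and Blum [BB07] introduced for pricing the vertices of a graph.

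**Quasi-Random PCPs.** Khot [Kho06] derived a quasi-random PCP from the minimum distance problem for codes, using the sum-check protocol [LFKN92] and a low-degree test. Khot and Saket [KS16] extended this to bipartite expansion. We follow Khot's outline. We need a polynomially small sampling error, and we need a few small sets to cover many query tuples. For this we use a different encoding and test.

**Planar Routing.** Chuzhoy, Kim and Nimavat [CKN18] proved strong hardness for node-disjoint paths in grids. As in their work, the spacing of our terminals limits how many paths can pass between them. The set systems in our planarity argument are the ABAB-free hypergraphs studied in [AKP20].

### 1.2 Our Results and Technical Overview

From now on, $G$ is the complete grid with $m$ rows and $\omega$ columns, and $\mathrm{OPT}$ is the maximum revenue. Logarithms are binary. Paths are covered by [GR16], so we assume $m,\omega\ge2$.

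**Theorem 1.** *A deterministic algorithm, running in time polynomial in the input size, earns at least $\mathrm{OPT}/(288\log|V|)$ on every complete grid with $m,\omega\ge2$.*

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, and let $\varepsilon>0$. No deterministic polynomial-time algorithm approximates $\mathrm{OPT}$ within a factor $(\log|E|)^{1-\varepsilon}$ on complete grids. This holds even if $|B|\le m$ and $\omega\le2^{(\log m)^\varepsilon}$.*

The assumption follows from the Exponential Time Hypothesis. Because of the bound on $\omega$, the theorem also excludes a ratio of $(\log\omega)^{O(1)}$ on all complete grids. It says nothing about fixed width.

For Theorem 1 (Section 2), we charge each payment to an endpoint around which a ball doubles in size. Each vertex is charged at only $O(\log|V|)$ scales, so one price per vertex suffices.

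For Theorem 2, picture long disjoint *wires* running down the grid. One wire can earn money from trips of $L$ different lengths at once, provided that its prices follow the drivers' budgets. We give every terminal a *color*, which determines its budgets. A terminal earns about $L$ if it lies on a wire of its own color, and much less otherwise.

The terminals come in short vertical *patches*, and a patch can reach only a small bundle of neighboring wires. So the seller must cover the color tuples of the patches by a few small sets. Section 3 shows that this covering problem is hard. Section 4 builds the grid. Section 5 shows that an arbitrary pricing, which need not contain any wires, still yields a cover.

## 2 Algorithm for All Widths

We write $\mathrm{dist}$ for the cost of a cheapest path under the pricing being discussed, and $\mathrm{Ball}(u,r)$ for the set of vertices within distance $r$ of $u$.

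**Lemma 3.** *There are numbers $p_u\ge0$ for $u\in V$, and an assignment of some of the drivers to one of their endpoints, with the following properties. Each of the $n_u$ drivers assigned to $u$ has distinct endpoints and budget at least $p_u$. Moreover, $\sum_u n_up_u\ge\mathrm{OPT}/(8\log|V|)$.*

*Proof.* Fix an optimal pricing and a driver whose payment lies in $[2^\tau,2^{\tau+1})$, with $\tau\in\mathbb Z$. The balls of radius $2^{\tau-2}$ around her endpoints are disjoint. Let $u$ be the endpoint with the smaller ball. Both balls lie in $\mathrm{Ball}(u,2^{\tau+2})$, so
$$|\mathrm{Ball}(u,2^{\tau+2})|\ge2\,|\mathrm{Ball}(u,2^{\tau-2})|.$$
Charge her payment to $(u,\tau)$. For fixed $u$, this inequality holds for at most $\log|V|$ values of $\tau$ in each residue class modulo 4. Keep only the value $\tau$ with the largest total charge, and set $p_u=2^\tau$. Keeping one value loses a factor $4\log|V|$, and rounding loses a factor 2. ∎

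*Proof of Theorem 1.* Choose one of the nine classes of vertices given by row and column modulo 3. Keep each vertex of the class with probability $1/2$, pairwise independently, and call the resulting set $S$. A random affine function of the binary names of the vertices does this with $O(|V|)$ possible outcomes. For $u\ne v$ we have $\Pr[u\in S,\ v\notin S]\ge1/36$.

The at most eight vertices surrounding a vertex of $S$ induce a connected graph that avoids $S$. Hence $S$ is independent and $G-S$ is connected. Give price 0 to all edges of $G-S$. For $u\in S$, give all edges at $u$ a common price. This is then exactly the distance from $u$ to every vertex outside $S$. Choose it among the budgets so as to maximize the revenue from drivers between $u$ and $V\setminus S$.

This choice is at least as good as $p_u$, so the expected revenue is at least $\frac1{36}\sum_un_up_u$. The algorithm tries all outcomes and returns the best. ∎

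## 3 Covering Tuples by Small Sets

We reduce from a SAT formula of sufficiently large size $N$. Fix a constant $\gamma\in(0,1)$ and put
$$J=\lceil N^\gamma\rceil,\qquad h=N^4.$$

**Definition 4.** Let $\mathcal T$ be a multiset of $h$-tuples over a set $U$ of *colors*, and let $\mathcal W$ be a family of subsets of $U$. For each tuple, take the largest fraction of its entries that lies in one member of $\mathcal W$. The *coverage* of $\mathcal W$ is the average of this fraction over $\mathcal T$.

**Lemma 5 (Covering).** *In time $2^{O(J)}$ one can compute $U$, $\mathcal T$ and integers $k\ge N$ and $g$, with $|U|,|\mathcal T|,k,g\le2^J$, such that:*

1. *If the formula is satisfiable, there are $k$ sets of $g$ colors such that at least a $1/J$ fraction of the tuples each lie entirely in one of these sets.*
2. *Otherwise, every family of at most $k^3$ sets of at most $gN^6$ colors has coverage at most $2/N$.*

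### 3.1 Alternating Forms

Let $\mathbb F$ be a finite field of characteristic 2, and let $n>R\ge2$. The colors are the wedge products $x_1\wedge\dots\wedge x_R$ of vectors in $\mathbb F^n$. We write a tuple $X\in(\mathbb F^n)^R$ as $(A,x)$, where $A$ holds the first $R-1$ vectors, and we write its wedge product as $A\wedge x$.

Let $\nu$ be the distribution of the wedge product of a uniform tuple. It is uniform on the nonzero colors, and $\nu(0)\le1/|\mathbb F|$. A *form* is an alternating $R$-linear map to $\mathbb F$. Its value depends only on the color.

For every function $\Phi:U\to[-1,1]$,
$$\operatorname{Var}_A\big(\mathbb E_x\,\Phi(A\wedge x)\big)=O(1/|\mathbb F|).\tag{1}$$
Indeed, let $A$ be linearly independent. Up to $O(1/|\mathbb F|)$, the inner expectation is an average of a fixed function over the $R$-dimensional subspaces containing $\operatorname{span}A$. This averaging operator has second singular value at most $|\mathbb F|^{-1/2}$, by the eigenvalues of the Grassmann graph [BCN89, Theorem 9.3.3].

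We use two lemmas, proved in Appendices A and B. A *test* is a sequence $X_1,\dots,X_t\in(\mathbb F^n)^R$, and a form *passes* it if it vanishes at every $X_i$.

**Lemma 6.** *For every constant $C$ there are constants $R,t\ge2$, depending only on $C$ and $\gamma$, such that the following holds whenever $|\mathbb F|=N^{O(1)}$. For some $n$ with $R<n=O(N^{2\gamma/3})$, one can compute a list of tests in time $2^{O(n\log N)}$. If the formula is satisfiable, some nonzero form passes at least a $1/J$ fraction of them. Otherwise, every nonzero form passes at most an $N^{-CRt}+R/|\mathbb F|$ fraction.*

Let $\chi(z)=(-1)^{\mathrm{Tr}_{\mathbb F/\mathbb F_2}(z)}$. We identify a set $W\subseteq U$ with its indicator. For an $\mathbb F$-linear functional $\xi$ on $\mathbb F^n$, put
$$\widehat W_A(\xi)=\mathbb E_x\,W(A\wedge x)\,\chi(\xi(x)).$$
By Parseval's identity, $\sum_\xi\widehat W_A(\xi)^2\le1$.

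**Lemma 7.** *For every $R$ there is a constant $C_R$ with the following property. Let $0<\theta\le1/2$, $|\mathbb F|\ge(n/\theta)^{C_R}$ and $W\subseteq U$. There is a set $\mathcal L$ of at most $9/\theta^2$ forms such that, for all but a $\theta$ fraction of the $A$, every $\xi$ with $|\widehat W_A(\xi)|\ge\theta$ equals $f(A,\cdot)$ for some $f\in\mathcal L$.*

### 3.2 Sheets

Apply Lemma 6 with $C=13\cdot36\cdot11$. Let $q\in[N^{12},2N^{12})$ be a power of two, and put
$$j=11Rt,\qquad k=q^{2j},\qquad g=\lceil3|U|/q\rceil.$$
Then $N^{-CRt}\le q^{-36j}$. Let $\mathbb F$ be an extension of $\mathbb F_q$ of sufficiently large constant degree, and let $\mathrm{Tr}$ be its trace to $\mathbb F_q$.

A *sheet* is defined by the following independent uniform choices:

- a test $X_1,\dots,X_t$ from the list, and a tuple $X_0\in(\mathbb F^n)^R$;
- distinct elements $\alpha_1,\dots,\alpha_t\in\mathbb F\setminus\mathbb F_q$;
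- a polynomial $\beta(s)$ of degree less than $j$ with coefficients in $\mathbb F^n$;
- a vector $\lambda\in\mathbb F^{10}$.

Let $Z(s)=\prod_e(s-\alpha_e)$. Let $X(s)=(A(s),x(s))$ be $Z(s)X_0$ plus the polynomial of degree less than $t$ that maps each $\alpha_e$ to $X_e$. For each fixed $s\in\mathbb F_q$, the tuple $X(s)$ is uniform. The sheet gives the point $(s,\sigma)\in\mathbb F_q\times\mathbb F_q^{10}$ the color
$$A(s)\wedge\Big(\beta(s)+(\sigma\cdot\lambda)\frac{x(s)}{Z(s)}\Big).$$

A form that passes the test cancels the denominator $Z$, and then takes few values on the sheet. When no nonzero form is likely to pass, the sheet is a good sample of the colors.

**Lemma 8.** *Let the formula be unsatisfiable, and let $W\subseteq U$. With probability at least $1-k^{-4}$, at most a $\nu(W)+2q^{-1/4}$ fraction of the points of the sheet have colors in $W$.*

*Proof.* Let $c_s$ be the fraction of the points $(s,\cdot)$ with color in $W$, minus $\widehat W_{A(s)}(0)$. We claim that for distinct $s_1,\dots,s_j\in\mathbb F_q$,
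$$\mathbb E\prod_{i=1}^jc_{s_i}^2\le2q^{-10j}.\tag{2}$$
The vectors $\beta(s_i)$ are independent and uniform. Fourier expansion therefore gives
$$\mathbb E_\beta\prod_ic_{s_i}^2=\sum_{\xi_1,\dots,\xi_j\ne0}\ \prod_i\widehat W_{A(s_i)}(\xi_i)^2\cdot\mathbf 1\big[\mathrm{Tr}(\lambda_ez_i)=0\text{ for all }e,i\big],$$
where $z_i=\xi_i(x(s_i))/Z(s_i)$. Call the product of the squared coefficients the *weight* of $(\xi_1,\dots,\xi_j)$. The total weight is at most 1.

If the $z_i$ are linearly independent over $\mathbb F_q$, the indicator has expectation $q^{-10j}$ over $\lambda$. So fix a nonzero $a\in\mathbb F_q^j$. It suffices to show that the terms with $\sum_ia_iz_i=0$ have expected weight at most $q^{-11j}$. Put $\theta=q^{-12j}$, and call $\xi_i$ *light* if $|\widehat W_{A(s_i)}(\xi_i)|<\theta$.

First consider the terms in which $\xi_i$ is light, for a given $i$ with $a_i\ne0$. The other functionals determine $\xi_i(x(s_i))$. The expected weight of these terms is thus at most
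$$\mathbb E_{A,x}\max_z\sum_{\xi\text{ light},\ \xi(x)=z}\widehat W_A(\xi)^2\le\big(\theta^2+1/|\mathbb F|\big)^{1/2}\le2\theta.$$
Here we bounded the maximum over $z$ by the Euclidean norm, and used that distinct functionals agree at $x$ with probability $1/|\mathbb F|$.

For the remaining terms, take $\mathcal L$ from Lemma 7. Except with probability $j\theta$, each $\xi_i$ with $a_i\neq0$ equals $f_i(A(s_i),\cdot)$ for a nonzero $f_i\in\mathcal L$. Except with probability $9\theta^{-2}(q^{-36j}+R/|\mathbb F|)$, no nonzero form in $\mathcal L$ passes the test. The relation now reads
$$\sum_{i:\,a_i\ne0}a_i\frac{f_i(X(s_i))}{Z(s_i)}=0.$$

Fix $X_0,\dots,X_t$ and the $f_i$. The left side is a rational function of bounded degree in $\alpha_1,\dots,\alpha_t$. Choose $i$ with $a_i\ne0$, and $e$ with $f_i(X_e)\ne0$. On the hyperplane $\alpha_e=s_i$ we have $X(s_i)=X_e$, so the $i$-th summand has a pole along this hyperplane. The other summands do not. The function is therefore nonzero, and by the Schwartz–Zippel lemma it vanishes with probability $O(1/|\mathbb F|)$.

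There are $O(\theta^{-2j})$ choices of the $f_i$. Since $\mathbb F$ is large, all contributions add up to $O(q^{-12j})$. This proves (2).

Put $\delta=q^{-1/4}$. If the average of $c_s$ exceeds $\delta$, then $c_s>\delta/2$ for at least a $\delta/2$ fraction of the $s$. The average of $\prod_ic_{s_i}^2$ over distinct $s_1,\dots,s_j$ is then at least $(\delta/4)^j(\delta/2)^{2j}$. By (2) and Markov's inequality, this has probability at most $q^{-9j}$.

By (1) and Chebyshev's inequality, $\widehat W_{A(s)}(0)\le\nu(W)+\delta$ for all $s$, except with probability $O(q^{3/2}/|\mathbb F|)$. The two error probabilities add up to at most $q^{-8j}=k^{-4}$. ∎

*Proof of Lemma 5.* Put $j'=104j$. Choose a sheet and a uniform polynomial map $\mathbb F_q\to\mathbb F_q^{11}$ of degree less than $j'$. Evaluate the map at $h$ fixed distinct arguments. This gives $j'$-wise independent uniform points of the sheet, and their colors form a tuple. Let $\mathcal T$ contain one tuple for every outcome of these choices. All sizes are $2^{O(n\log N)}\le2^J$.

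*Satisfiable case.* Let $f$ be the form from Lemma 6. Fix an $\mathbb F_q$-subspace $\Xi\subseteq\mathbb F$ of dimension $2j$. For nonzero $\zeta\in\Xi$, let
$$W_\zeta=\{u\in U:\mathrm{Tr}(\zeta f(u))=0\}.$$
There are fewer than $k$ such sets. The functional $f(A,\cdot)$ is zero with probability at most $R/|\mathbb F|$. Hence $\nu(W_\zeta)\le1/q+R/|\mathbb F|$, and so $|W_\zeta|\le g$.

If $f$ passes the test of a sheet, then $f(X(s))/Z(s)$ is a polynomial of degree at most $(R-1)t$. The values of $f$ on the sheet are
$$f(A(s),\beta(s))+(\sigma\cdot\lambda)\,f(X(s))/Z(s).$$
Counting the coefficients of this polynomial in $(s,\sigma)$, they lie in an $\mathbb F_q$-space of dimension at most $j+11(R-1)t+10<2j$. So some $W_\zeta$ contains all colors of the sheet. Pad the family to exactly $k$ sets of exactly $g$ colors.

*Unsatisfiable case.* If $|W|\le gN^6$, then $\nu(W)=O(N^{-6})$. By Lemma 8, $W$ has density at most $3N^{-3}$ on the sheet, except with probability $k^{-4}$.

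On such a sheet, consider the fraction of the tuple that lies in $W$. Its $j'$-th moment is the probability that $j'$ randomly drawn entries all lie in $W$. Each draw either repeats an earlier position or gives a fresh uniform point. So the moment is at most $(j'/h+3N^{-3})^{j'}\le N^{-2j'}$. The fraction thus exceeds $1/N$ with probability at most $N^{-j'}\le k^{-4}$.

By a union bound, $k^3$ sets have coverage at most $1/N+2/k\le2/N$. ∎

## 4 Construction of the Grid

Fix an integer $D$ and take $\gamma<1/D$. Hidden constants may depend on $D$ and $\gamma$. Put
$$L=J^D\le N,\qquad P=(2J)^D=O(L),\qquad M=8L.$$

### 4.1 Budget Patterns

To keep the number of drivers small, we use only $P$ different budgets. Colors are distinguished by the way their budgets grow with the length of the trip.

Consider the complete $J$-ary tree of depth $D$ whose root is the interval of *levels* $[0,L)$, and in which each node $[x,y)$ is split into $J$ equal intervals.

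A *pattern* gives each internal node an offset $o\in\{0,\dots,J-1\}$. It defines a *range* for each node as follows. The root has range $\{1,\dots,P\}$. The range of an internal node is cut into $2J$ equal slots, and its children receive slots $o+1,\dots,o+J$, in order. The range of the leaf $[\ell,\ell+1)$ is a single number $\varphi(\ell)$, and $\varphi$ is strictly increasing.

A *profile* is a nondecreasing map $\psi:\{0,\dots,L\}\to\{1,\dots,P\}$. There are at most $2^{L+P}$ profiles. Given a pattern and a profile, the node $[x,y)$ is *active* if its range meets $[\psi(x),\psi(y)]$. The parent of an active node is active.

**Lemma 9.** *There is a constant $C_D$ such that, in time $2^{O(L\log L)}$, one can assign a pattern to each color with the following property. For every profile, at most $L+P+2$ colors have more than $C_DJ^2$ active nodes.*

We call these colors *exceptional* for the profile, and we write $\varphi_u$ for the map $\varphi$ of color $u$.

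*Proof.* Fix a profile and choose the offsets independently and uniformly. At an internal node, consider the pairs of a child $[x,y)$ and a slot that meets $[\psi(x),\psi(y)]$. They form a monotone chain in a $J\times2J$ array, so there are at most $3J$ of them. Each pair is realized by at most one offset. Thus the number $Y\le J$ of active children has mean at most 3. For $0\le\mu\le1/J$ this gives
$$\mathbb E\,e^{\mu Y}\le1+2\mu\,\mathbb EY\le e^{6\mu}.$$

Let $A_i$ be the number of active nodes at depth $i$, and put $\mu=6^{-D}/J$. Conditioning on one depth at a time,
$$\mathbb E\,e^{\mu A_i}\le\mathbb E\,e^{6\mu A_{i-1}}\le\dots\le e.$$
So all $A_i$ are at most $(J+D+1)/\mu$, except with probability $e^{-J}\le1/|U|$. This determines $C_D$.

Now choose the patterns one color at a time. Let $n_\psi$ be the number of exceptional colors for $\psi$ so far. A random pattern multiplies $\sum_\psi2^{n_\psi}$ by at most $1+1/|U|$ in expectation, and exhaustive search finds a pattern that does no worse. At the end the sum is at most $2^{L+P+2}$. ∎

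### 4.2 Terminals and Drivers

The grid has width $\omega=4kg$. It starts with $2^L$ identical *blocks* of consecutive rows, numbered from 0.

For each tuple of $\mathcal T$, a block has a *patch*, which is a vertical path in column $2kg$. The patch carries $h$ *terminals*, spaced $2g$ rows apart and colored by the entries of the tuple. It has at most $\Delta=2gh$ vertices. Patches are separated by $2kg$ rows from each other and from the first and last rows of the block. Let $T$ be the total number of terminals.

Take a level $\ell\in\{0,\dots,L-1\}$, a block $z$ whose bit of value $2^\ell$ is zero, and a terminal $v$ of color $u$ in this block. Let $v'$ be the copy of $v$ in block $z+2^\ell$, and let $\tau=\varphi_u(\ell)$. We create a *group* of $M^{2P-2\tau}$ drivers $(v,v',M^{2\tau})$.

There are $TL/2$ groups, and each terminal belongs to one group per level. We measure revenue in units of $M^{2P}$, so every group pays at most 1.

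Finally, we append rows without terminals until $m\ge|B|$. Then
$$L\le\log m=O(L\log L),\qquad\log\omega=O(J),\tag{3}$$
and the instance is built in time $2^{O(L\log L)}$.

**Lemma 10.** *If the formula is satisfiable, then $\mathrm{OPT}\ge TL/(4J)$.*

*Proof.* Take the $k$ sets from Lemma 5. Create one wire for each color of each set. Number the wires $1,\dots,kg$ so that the wires of each set are consecutive.

We choose an integer shift $o(y)\in[0,2kg-2]$ for each row $y$, changing by at most 1 between consecutive rows. Wire $i$ enters row $y$ in column $2i+o(y-1)$ and leaves it in column $2i+o(y)$. These are vertex-disjoint paths. Wire $i$ visits a terminal in row $y$ if $o(y)=2(kg-i)$.

Suppose that the tuple of a patch lies in one set. Prescribe the shift at each of its terminals so that the terminal lies on this set's wire of the same color. Consecutive prescriptions differ by less than $2g$ within a patch, and by less than $2kg$ between patches. So all of them can be met, with shift zero on the first and last row of every block.

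Price all edges outside the wires above every budget. On a wire of color $u$, the edge entering block $z\ge1$ costs $\frac12M^{2\varphi_u(i)}$, where $2^i$ is the largest power of two dividing $z$. All other wire edges are free.

Consider a group of level $\ell$ and budget $b$ whose tuple lies in one set. Along its wire it crosses one priced edge with $i=\ell$, and $2^{\ell-1-i}$ priced edges for each $i<\ell$. Its cost is at least $b/2$ and at most
$$\frac b2\Big(1+\sum_{e\ge1}2^{e-1}M^{-2e}\Big)\le b.$$
Hence at least $TL/(2J)$ groups each pay at least $1/2$. ∎

## 5 Bounding the Revenue of Any Pricing

Assume now that the formula is unsatisfiable, and fix any pricing. The *portals* of a block are the $2\omega$ vertices of its first and last rows. Inside each block, take a shortest-path forest whose roots are the portals. Let $\pi(v)$ be the root of $v$. It is a nearest portal of that block to $v$.

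### 5.1 A Single Block

**Lemma 11.** *Mark any set of terminals in a block. One can find at most $k+k^2$ sets of at most $\Delta$ portals, and choose one of them for each patch, so that the following holds. At least $1/12$ of the marked terminals $v$ have $\pi(v)$ in the set chosen for their patch.*

*Proof.* Order the portals along the boundary of the block. For a patch $Q$, let $S_Q$ be the set of roots of all its vertices. Then $|S_Q|\le\Delta$.

There are no portals $a<b<c<d$ with $a,c\in S_Q\setminus S_{Q'}$ and $b,d\in S_{Q'}\setminus S_Q$. Otherwise, $Q$ together with the trees of $a$ and $c$ would be connected. So would $Q'$ together with the trees of $b$ and $d$. These two subgraphs would be disjoint, which contradicts planarity.

Cut the order into $\lceil2\omega/\Delta\rceil\le k$ *pieces* of at most $\Delta$ consecutive portals. Let $w_Q$ be the number of marked terminals of $Q$. If some piece contains the roots of at least $w_Q/6$ of them, choose this piece for $Q$.

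For every other patch $Q$, greedily merge consecutive pieces into three intervals, each containing the roots of at least $w_Q/6$ of its marked terminals. The two cut points sort these patches into at most $k^2$ classes.

Let $Q$ and $Q'$ be in the same class. On at least one of the three intervals, the restrictions of $S_Q$ and $S_{Q'}$ are nested. Otherwise every interval would meet both $S_Q\setminus S_{Q'}$ and $S_{Q'}\setminus S_Q$, and this gives four alternating portals.

Write $Q\to Q'$ if $S_{Q'}$ contains the roots of at least $w_Q/6$ marked terminals of $Q$. We have shown that $Q\to Q'$ or $Q'\to Q$, and clearly $Q\to Q$. Summing within the class,
$$\sum_{Q\to Q'}w_Qw_{Q'}\ge\frac12\Big(\sum_Qw_Q\Big)^2.$$
So some $Q'$ satisfies $\sum_{Q:\,Q\to Q'}w_Q\ge\frac12\sum_Qw_Q$. Choose $S_{Q'}$ for the whole class. ∎

### 5.2 Charging the Drivers

For $0\le y\le L$, partition the blocks into consecutive runs of $2^y$ blocks. For a portal $a$, let $\partial_y(a)$ consist of the first and last rows of the run that contains $a$.

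Put $r_\tau=M^{2\tau+1}$. Let $\psi_a(y)$ be the least $\tau\in\{1,\dots,P\}$ with $\mathrm{dist}(a,\partial_y(a))\le r_\tau$, or $P$ if there is none. Every path from $a$ to $\partial_{y+1}(a)$ meets $\partial_y(a)$, so $\psi_a$ is a profile.

For a terminal $v$, active nodes are defined by the pattern of its color and the profile $\psi_{\pi(v)}$. The terminal is *exceptional* if its color is exceptional for this profile.

**Lemma 12.** *If the formula is unsatisfiable, then $\mathrm{OPT}=O(J^4T)$.*

*Proof.* **Exceptional terminals.** Mark the exceptional terminals of a block and apply Lemma 11. Replace each set of portals by the set of colors that are exceptional for the profile of one of its members. This gives at most $k^3$ sets of at most $\Delta(L+P+2)\le gN^6$ colors. Their coverage is at least $1/12$ of the fraction of marked terminals. By Lemma 5, that fraction is at most $24/N$. Since $L\le N$, the groups with an exceptional endpoint pay at most $24T$ in total.

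**Moving to the portals.** Call a group *good* if it pays at least $1/L$. The other groups pay at most $T$ in total. For each terminal, discard its good group of lowest level, if it has one. This loses at most $T$ more.

Consider a remaining good group with no exceptional endpoint. Let it have endpoints $v,v'$, level $\ell$ and budget $M^{2\tau}$, and put $a=\pi(v)$ and $a'=\pi(v')$. Each endpoint belongs to a good group of lower level, whose path leaves the block. Hence $\mathrm{dist}(v,a)$ and $\mathrm{dist}(v',a')$ are at most $M^{2\tau-2}$. Since $8M^{2\tau-1}\le\mathrm{dist}(v,v')\le M^{2\tau}$, we get
$$2r_{\tau-1}<\mathrm{dist}(a,a')\le r_\tau-r_{\tau-1}.$$
So the two *small balls*, of radius $r_{\tau-1}$ around $a$ and $a'$, are disjoint. The ball of radius $r_\tau$ around either portal contains both.

Let $[x,y)$ be a node containing $\ell$. Its range contains $\tau$. The two portals lie in different runs of $2^x$ blocks, so $\psi_a(x),\psi_{a'}(x)\le\tau$. They lie in the same run of $2^y$ blocks, so they have the same set $\partial_y$. If both small balls miss $\partial_y$, then $\psi_a(y),\psi_{a'}(y)\ge\tau$. In that case the node is active for both terminals.

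**Charging.** Walk from the root to the leaf of level $\ell$. Stop at the first node $[x,y)$ for which one of the small balls meets $\partial_y$. Charge the group to this node and to the terminal whose small ball contains fewer vertices of $\partial_y$, say $v$. The node is the root or a child of a node that is active for $v$. Moreover,
$$|\mathrm{Ball}(a,r_\tau)\cap\partial_y|\ge\max\big\{1,\ 2\,|\mathrm{Ball}(a,r_{\tau-1})\cap\partial_y|\big\}.$$
Different groups at $v$ have different values of $\tau$, and $|\partial_y|=2\omega$. So each pair of a terminal and a node is charged in this way at most $1+\log(2\omega)=O(J)$ times.

If the walk never stops, the leaf is active, and we charge the group to this leaf and to $v$. This happens at most once per pair.

A terminal that is not exceptional has $O(J^2)$ active nodes, and these have $O(J^3)$ children. It is therefore charged for $O(J^4)$ groups, each of which pays at most 1. ∎

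*Proof of Theorem 2.* We may assume $\varepsilon<1$. Fix $D>5/\varepsilon$. By Lemmas 10 and 12, the optimal revenues in the two cases differ by a factor
$$\Omega(L/J^5)=\Omega(L^{1-5/D}).$$
By (3), this exceeds $(\log|E|)^{1-\varepsilon}$ for large $N$, and also $\log\omega\le(\log m)^\varepsilon$. An algorithm with the stated ratio would decide SAT in time $2^{O(L\log L)}=2^{O(N^{\gamma D}\log N)}$. Since $\gamma$ can be arbitrarily small, this contradicts the assumption. ∎

## 6 Conclusion and Future Work

Unless NP has subexponential-time algorithms, the best exponent of $\log|E|$ in an approximation ratio for complete grids of unbounded width is exactly 1. Our results leave room for an improvement of lower order, such as the factor $\log\log|E|$ that is gained on trees.

Our hard grids are much longer than they are wide, and the proof uses this to limit the number of wires. We do not know whether square grids are equally hard. It would also be good to prove Theorem 2 assuming only $\mathrm P\ne\mathrm{NP}$.

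## Appendix A: From Codes to Forms

This appendix proves Lemma 6.

**The code.** We use the following result of Austrin and Khot [AK10, Theorem 1.1 and its proof]. There are constants $K_0>1$ and $p_0>0$ and a deterministic polynomial-time reduction from SAT that outputs a binary linear code and a number $p\ge p_0$. The relative distance of the code is at most $p$ if the formula is satisfiable, and at least $K_0p$ otherwise. By appending zero coordinates we may assume $p\le1/2$.

Take the $\kappa$-th tensor power of the code, for a constant $\kappa$ chosen below, and rename $p^\kappa$ as $p$. Distance is multiplicative, so the gap becomes $K=K_0^\kappa$. The length is $N^{O(\kappa)}$.

Put $n_0=\lceil N^{\gamma/3}\rceil$. For a constant $d=O(\kappa/\gamma)$, we can index the message positions by a subset of $[n_0]^d$, and likewise the codeword positions. Let $c=\lfloor(\ln n_0)/(2p)\rfloor=O(\log N)$. Let $\Gamma^1=\dots=\Gamma^c$ be the generator matrix, padded with zeros to $[n_0]^d\times[n_0]^d$. Let $\Gamma^0$ be the projection onto the unused message positions.

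**A sum-check.** We use $3d$ blocks of variables: $y^r,z^r\in\mathbb F^{n_0}$ and $w^r\in\mathbb F^{\{0,\dots,c\}\times[n_0]}$, for $r\in[d]$. Put
$$H(z,w)=\sum_{e=0}^c\ \sum_{I,I'\in[n_0]^d}\Gamma^e_{I',I}\prod_{r=1}^dz^r_{I_r}\,w^r_{e,I'_r}.$$

The *unknowns* are polynomials of two kinds:

- one multilinear map $\Phi(y^1,\dots,y^d)$;
- for $r\in[d]$ and $i,i'\in[n_0]$, a map $\Phi^r_{ii'}$ that is multilinear in $y^{r+1},\dots,y^d$, in $z^{r+1},\dots,z^d$ and in $w^1,\dots,w^d$.

Write $\Psi^0=\Phi H$ and $\Psi^r=\sum_i\Phi^r_{ii}$. We impose the identities
$$\Psi^{r-1}=\sum_{i,i'}y^r_i\,z^r_{i'}\,\Phi^r_{ii'}\qquad(r=1,\dots,d).\tag{4}$$
Comparing coefficients shows that each $\Phi=\sum_I\mu_I\prod_ry^r_{I_r}$ extends to exactly one solution of (4). This solution satisfies
$$\Psi^d(w)=\sum_{e=0}^c\sum_{I'}(\Gamma^e\mu)_{I'}\prod_rw^r_{e,I'_r}.\tag{5}$$

**Packing the unknowns into a form.** Add one *extra coordinate* to each of the $3d$ blocks. Multiply each unknown by the extra coordinates of the blocks on which it does not depend. Add a *selector* block $\eta$ with one coordinate per unknown, and take the sum of the unknowns weighted by $\eta$.

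The result is a multilinear map on $V_1\times\dots\times V_R$, where $R=3d+1$ and $V_i$ is the space of the $i$-th block. Let $\mathbb F^n=\bigoplus_iV_i$, so that $n=O(n_0^2)$. Multilinear maps on $V_1\times\dots\times V_R$ correspond bijectively, by restriction, to the forms that vanish on each subspace $\bigoplus_{i'\ne i}V_{i'}$.

**The test.** It consists of the following $t=O(d)$ random tuples. The list in Lemma 6 contains all outcomes.

1. For each $i\in[R]$, take $R$ uniform vectors from $\bigoplus_{i'\ne i}V_{i'}$.
2. For each variable block, take two points of $V_1\times\dots\times V_R$, uniform subject to the following conditions. In the first, the block's extra coordinate is zero, and $\eta$ is supported on the unknowns that do not depend on the block. In the second, the block's other coordinates are zero, and $\eta$ is supported on the remaining unknowns.
3. For each identity in (4), take uniform $y,z,w$ and set all extra coordinates to 1. Let $\eta$ list the coefficients of the unknowns in this identity, after moving all terms to one side.
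4. Set $y=z=0$ and all extra coordinates to 1, and let $\eta$ select $\Psi^d$. Choose the vectors $w^r_{0,\cdot}$ uniformly. For each $e\in[c]$, choose a uniform codeword position $I^e$. Let $w^r_{e,\cdot}$ be the unit vector at $I^e_r$, multiplied by an independent uniform scalar.

**Satisfiable case.** Let $\mu$ be the message of a nonzero codeword of relative weight at most $p$. Its form is nonzero and vanishes at the tuples of types 1–3. By (5), it also vanishes at the last tuple whenever all $c$ sampled positions of the codeword are zero. This has probability at least $(1-p)^c\ge1/n_0\ge1/J$.

**Unsatisfiable case.** Let $f$ be a nonzero form. If it does not vanish identically on the tuples of types 1 and 2, it passes with probability at most $R/|\mathbb F|$, by the Schwartz–Zippel lemma. Otherwise it is the packing of some unknowns. If these violate (4), type 3 gives the same bound.

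In the remaining case, $f$ comes from a nonzero vector $\mu$ over $\mathbb F$. Given the sampled positions, (5) is a polynomial of degree at most $d$ in the uniform entries and scalars. It is nonzero unless $\Gamma^0\mu=0$ and all sampled positions of $\Gamma^1\mu$ are zero.

If $\Gamma^0\mu=0$, expand $\mu$ in a basis of $\mathbb F$ over $\mathbb F_2$. The support of $\Gamma^1\mu$ then contains the support of a nonzero binary codeword. Hence $f$ passes with probability at most
$$e^{-Kpc}+d/|\mathbb F|\le N^{-\gamma K/9}+R/|\mathbb F|.$$
Finally, $Rt=O(\kappa^2/\gamma^2)$, while $K$ grows exponentially in $\kappa$. Choose $\kappa$ so that $\gamma K/9\ge CRt$. ∎

## Appendix B: Decoding the Large Fourier Coefficients

This appendix proves Lemma 7. Hidden constants depend only on $R$, and $C_R$ is chosen last. A set is *dense* if its measure is at least $\theta^{O(1)}$.

We use the line–point test of Arora and Sudan [AS03], in the form of [HKSS23, Theorem 1.5]. There is an absolute constant $c_0>0$ with the following property. Suppose that a function on a vector space over $\mathbb F$ has average agreement $\rho>2(r/|\mathbb F|)^{c_0}$ with the best polynomial of degree at most $r$ on a random line. Then it agrees with one polynomial of total degree at most $r$ on at least a $\rho/2$ fraction of the space.

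**Lists of values.** For $X=(A,x)$ and $z\in\mathbb F$, put
$$w(X,z)=\mathbb E_{\lambda\in\mathbb F}\,W(A\wedge\lambda x)\,\chi(\lambda z),\qquad S_0=\{(X,z):|w(X,z)|\ge\theta/4\}.$$
By Parseval's identity, $S_0$ has at most $16/\theta^2$ values $z$ for each $X$. We measure sets of pairs by averaging over $X$ and counting $z$. A set of pairs is *invariant* if membership depends only on $z$ and the wedge product of $X$. The set $S_0$ is invariant.

The average $\mathbb E_x\,w((A,x),\xi(x))$ is within $2/|\mathbb F|$ of $\widehat W_A(\xi)$. Hence
$$|\widehat W_A(\xi)|\ge\theta\quad\Longrightarrow\quad\Pr_x\big[((A,x),\xi(x))\in S_0\big]\ge\theta/2.\tag{6}$$

For $S\subseteq S_0$, call $\xi$ *popular at $A$* if $((A,x),\xi(x))\in S$ for at least a $\theta/4$ fraction of the $x$.

Distinct polynomials of degree at most $R$ agree on at most an $R/|\mathbb F|$ fraction of points. By inclusion–exclusion, only $\theta^{-O(1)}$ functionals are popular at any $A$. For the same reason, only $\theta^{-O(1)}$ such polynomials have a graph that meets $S_0$ in a dense set.

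**Claim.** *Let $S\subseteq S_0$ be invariant, and suppose that at least a $\theta/2$ fraction of the $A$ have a popular functional. Then the graph of some form plus a constant meets $S$ in a dense set.*

*Proof.* **Step 1: linearity in all directions.** Call $(X,z)\in S$ *supported in direction $i$* if $z=\xi(x_i)$ for a functional $\xi$ that is popular at the other $R-1$ vectors. The order of the vectors does not matter in characteristic 2. The pairs supported in direction $R$ have measure at least $\theta^2/8$.

A functional popular at $A$ vanishes on $\operatorname{span}A$. Otherwise it would be uniformly distributed on each coset of $\operatorname{span}A$, whereas the short list of values is constant on each coset. Also, if $A'$ has $\lambda\ne0$ times the wedge product of $A$, then $\xi$ is popular at $A$ exactly when $\lambda\xi$ is popular at $A'$.

So let $X$ be linearly independent. Support in direction $i$ depends only on $z$, the wedge product, and the hyperplane of $\operatorname{span}X$ spanned by the other vectors. Given the wedge product, the $R$ hyperplanes are independent and uniform, up to statistical distance $O(1/|\mathbb F|)$. By Hölder's inequality, the pairs supported in all directions form a dense set.

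For each direction and each tuple of the other vectors, select a popular functional at random, if there is one. A pair supported in all directions matches all $R$ selections with probability $\theta^{O(1)}$. We obtain a dense set $\Omega\subseteq(\mathbb F^n)^R$ and a function $z(X)$ on $\Omega$ whose graph lies in $S$. Whenever all vectors but one are fixed, $z$ agrees on $\Omega$ with a linear function of the remaining vector.

**Step 2: a global polynomial.** We show by induction on $r$ that such a function on a dense set $\Omega\subseteq(\mathbb F^n)^r$ agrees with a polynomial of degree at most $r$ on a dense subset of $\Omega$. This is similar to the axis-parallel tests of [CMS17]. The case $r=1$ is immediate.

For $r>1$, write points as $(A,x)$. A dense set of $x$ have dense slices. By induction we can shrink $\Omega$, keeping it dense, so that $z(A,x)=f_x(A)$ on $\Omega$, for polynomials $f_x$ of degree at most $r-1$.

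Take a random line $(A(s),x(s))$ and independent uniform $s_1,s_2,s_3\in\mathbb F$. Condition on the line $x(\cdot)$ and on the point $A(s_3)$. The three events $(A(s_3),x(s_i))\in\Omega$ are then independent and equally likely. By convexity, all three hold with probability $\theta^{O(1)}$. If they hold and $s_1\ne s_2$, then
$$z(A(s_3),x(s_3))=\frac{(s_2-s_3)\,f_{x(s_1)}(A(s_3))+(s_3-s_1)\,f_{x(s_2)}(A(s_3))}{s_2-s_1}.$$
The right side is a polynomial of degree at most $r$ in $s_3$.

By the line–point test, every extension of $z$ to the whole space has agreement at least some $\rho'=\theta^{O(1)}$ with a polynomial of degree at most $r$. Extend $z$ by uniformly random values. There are at most $|\mathbb F|^{(nr+1)^r}$ polynomials. By Hoeffding's inequality and a union bound, with positive probability none of them has agreement $\rho'/2$ outside $\Omega$. This completes the induction.

**Step 3: alternation.** Let $f$ be the polynomial obtained for $r=R$. Fix $i\ne i'$, and let $f_c$ be $f$ with $x_i$ replaced by $x_i+cx_{i'}$. Since $S$ is invariant, the graphs of all $f_c$ meet $S$ in sets of the same measure. So $c\mapsto f_c$ takes only $\theta^{-O(1)}$ values. This map is a polynomial of degree at most $R$ in $c$, and it takes some value more than $R$ times. It is therefore constant.

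These substitutions generate $\mathrm{SL}_R(\mathbb F)$, so $f$ is invariant under this group. Invariance under its diagonal matrices forces each monomial to have the same degree in all $R$ vectors. Thus $f$ is a constant plus a multilinear map. Invariance under the substitutions makes that map alternating. ∎

**Building the list.** Start with $S=S_0$. While the claim applies, remove from $S$ the graph that it provides. The set $S$ stays invariant, and the process stops after $\theta^{-O(1)}$ steps.

At the end, all but a $\theta/2$ fraction of the $A$ have no popular functional. Take such an $A$ and a $\xi$ with $|\widehat W_A(\xi)|\ge\theta$. By (6), $\xi$ agrees with the removed polynomials on at least a $\theta/4$ fraction of the $x$. So it agrees with one of them on more than a $1/|\mathbb F|$ fraction. Both functions are affine in $x$, so they are equal, and the constant term is zero. The removed polynomials that are forms thus make up a list $\mathcal L_0$ of size $\theta^{-O(1)}$ that explains all large coefficients at these $A$.

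It remains to shorten the list. For $f\in\mathcal L_0$, let $e_f=\mathbb E_{u\sim\nu}\,W(u)\chi(f(u))$. Apply (1) and Chebyshev's inequality to each function $W\cdot\chi(f)$, and the Schwartz–Zippel lemma to the differences of the forms. For all but a $\theta/2$ fraction of the $A$, the functionals $f(A,\cdot)$ are distinct, and
$$\big|\widehat W_A(f(A,\cdot))-e_f\big|\le\theta/3\quad\text{for all }f\in\mathcal L_0.$$

Let $\mathcal L=\{f\in\mathcal L_0:|e_f|\ge2\theta/3\}$. Outside the two exceptional sets of $A$, this list explains every coefficient of absolute value at least $\theta$. At any such $A$, its members give distinct coefficients of absolute value at least $\theta/3$. By Parseval's identity, $|\mathcal L|\le9/\theta^2$. ∎
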